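\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lm}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\newcommand{\C}{{\mathcal C}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\wt}[1]{{\mathsf{wt}}(#1)}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\qed}{\mbox{\rule{1.6mm}{4.3mm}}}

\begin{document}
\title{\bf Weight distribution of weakly self--dual codes\\ of small relative distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider binary codes of length $n$ and minimum distance at least $d$, where $d\to\infty$ and $d/n\to0$. For a doubly--even self--dual code and a weight $0<w<n$ divisible by 4, we show that the number of words of weight $w$ differs from its binomial value by at most $\binom nw^{1/2}(d/n)^{(1/4-o(1))d}$. Hence the weight distribution is asymptotically binomial for $|w-n/2|\le(\frac12-o(1))\sqrt{nd\ln(n/d)}$. This range is wider than that of Krasikov and Litsyn by the factor $\sqrt{\ln(n/d)}$. The constants $\frac14$ and $\frac12$ are best possible, as codes with $d=n^{o(1)}$ show. We also prove upper bounds of the same kind for all weakly self--dual codes. The main tool is a structure theorem: the low--weight part of such a code is governed by a set of disjoint pairs of coordinates, even when the code has no words of weight two.
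\end{abstract}

\section{Background}

Let $\C$ be a binary linear code of length $n$ with $A_w$ words of weight $w$, and let $W(y)=\sum_wA_wy^w$. A doubly--even self--dual code picked at random has, on average, about
\[ B_w=2^{2-\frac n2}\binom nw \]
words of each weight $0<w<n$ divisible by 4 (see \cite[Ch.~19]{MS}). We ask how far a single code can be from this average when its minimum distance $d$ is prescribed. Throughout, $H_2$ is the binary entropy function and $u=|w-\frac n2|$.

Krasikov and Litsyn \cite{KL} used linear programming to show that a doubly--even self--dual code with $d=\delta n$ satisfies, up to subexponential factors,
\begin{equation}
 A_w\le 2^{(H_2(\frac wn)-\frac12)n}\qquad\text{if}\qquad
 \frac un\le\sqrt{\frac{6\delta-1+\sqrt{1-8\delta+32\delta^2}}{8(1-\delta)}} .
\label{kl}
\end{equation}
For small $\delta$ this range is about $u\le\frac12\sqrt{nd}$. The estimates of Ashikhmin, Barg and Litsyn \cite{ABL} for codes of given dual distance also lead to a range of order $\sqrt{nd}$.

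Roychowdhury and Vatan \cite{RV} treated all weakly self--dual codes, i.e., those with $\C\subseteq\C^\perp$. They proved
\begin{equation}
 W(y)\le(1+y^2)^{n/2}\quad(0<y<1),\qquad
 A_w\le2^{\frac12H_2(\frac wn)n}\quad(0<w<\tfrac n2).
\label{rv}
\end{equation}
(See \cite{Kom} for a related inequality on lattices.) The first inequality is an equality for the code of all doubled words $(x|x)$. The distance plays no role in (\ref{rv}).

For very small weights there are results on set systems with even intersections. The bound $A_w\le\binom{n/2}{w/2}$ holds for even $n>10w^7$ \cite{CP}; see also \cite{FT}. The theorems of \cite{DEF,RW} can take the distance into account. But the first needs $n$ very large compared with $w$, and the second loses a factor exponential in $w$.

In this paper {\it we determine how much the minimum distance improves} (\ref{rv}). Fix $0<\varepsilon<1$. Suppose that the minimum distance exceeds $4t$, where $t\ge1$ is an integer and $t/n$ is small enough in terms of $\varepsilon$. Put
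\[ \eta=(t/n)^{(1-\varepsilon)t}. \]
We show that every weakly self--dual code satisfies
\begin{equation}
 W(y)\le1+2^{-n/2}(1+y)^n+\eta\,(1+y^2)^{n/2},\qquad0\le y\le1,
\label{main1}
\end{equation}
and that every doubly--even self--dual code satisfies
\begin{equation}
 |A_w-B_w|\le2\eta\,2^{\frac12H_2(\frac wn)n},\qquad0<w<n,\quad4\mid w.
\label{main2}
\end{equation}

Thus the bound (\ref{rv}), multiplied by $2\eta$, becomes the error term of the binomial approximation. If $d\to\infty$ and $d/n\to0$, then (\ref{main2}) gives $A_w=(1+o(1))B_w$ for $u$ up to $(\frac12-o(1))\sqrt{nd\ln(n/d)}$. Compared with (\ref{kl}), the range is wider by an unbounded factor and the estimate is two--sided. By (\ref{main1}), the upper bound in (\ref{kl}) holds on a range of the same order for all weakly self--dual codes.

Section 4 gives codes with $d=n^{o(1)}$ for which neither the exponent of $\eta$ nor the range can be enlarged by a constant factor. For a small fixed $d/n$, our examples match the exponent only up to a factor of about 2, which is the gap between the Hamming and Gilbert--Varshamov bounds. We claim no improvement on (\ref{kl}) when $d/n$ is not small.

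\section{Erasure patterns of linear codes}

Our proofs study the subcode supported on a random set of coordinates. The functions $h_i$ below are the EXIT functions of the erasure channel \cite{AKB}. They were used in \cite{KKM} to analyze Reed--Muller codes, and Samorodnitsky \cite{Sam} used erasures to bound weight distributions. The functions $r_i$ are their random--cluster analogues \cite{Gri}.

Let $v_1,\ldots,v_n$ be the columns of a parity--check matrix of a linear code $\C$. For $S\subseteq[n]$, let $\spn S$ be the span of the $v_j$ with $j\in S$, and let $\C_S$ be the subcode of words supported in $S$. A {\em $p$--random} set contains each element independently with probability $p$. For a $y$--random $S$ we have $W(y)=\Ex|\C_S|$. A coset of $\C$ has either $0$ or $|\C_S|$ words supported in $S$, so
\begin{equation}
 \sum_{c\in x+\C}y^{\wt c}\le W(y),\qquad0\le y\le1 .
\label{coset}
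\end{equation}

Fix $i$, and call $S\subseteq[n]\setminus\{i\}$ {\em spanning} if $v_i\in\spn S$. This is an increasing property of $S$. For $0<p<1$, let $h_i(p)$ be the probability that a $p$--random $S$ is spanning. Let $r_i(p)$ be the same probability after the law of $S$ is reweighted by the factor $|\C_S|$. Adding $i$ to $S$ raises $\dim\C_S$ by one if $S$ is spanning, and leaves it unchanged otherwise. This gives the area theorem: for a $p$--random $S\subseteq[n]$,
\begin{equation}
 \Ex\dim\C_S=\int_0^p\sum_ih_i(q)\,dq .
\label{area}
\end{equation}
Write $W=W_i^0+yW_i^1$, where the two terms count the words with $c_i=0$ and $c_i=1$. The same observation gives $r_i(y)=W_i^1(y)/W_i^0(y)$, and therefore
\begin{equation}
 \frac{d}{dy}\ln W(y)=\sum_i\frac{r_i(y)}{1+yr_i(y)} .
\label{logder}
\end{equation}

The function $S\mapsto\dim\C_S$ is supermodular. By the FKG inequality \cite{FKG}, increasing functions of $S$ are therefore nonnegatively correlated under both of our laws. The next lemma collects standard consequences; part (a) goes back to Moore and Shannon \cite{MSh}.

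\begin{lm}\label{fkg}
Let $\C$ be any linear code.

{\rm(a)} If $v_i\ne0$ and $\phi$ is $h_i$ or $r_i$, then $\frac{\phi(p)}{1-\phi(p)}\cdot\frac{1-p}{p}$ is nondecreasing in $p$.

{\rm(b)} $r_i(y)\le h_i(2y)$ for $0<y<\frac12$.

{\rm(c)} $r_i(y)$ does not decrease when $\C$ is replaced by a linear code $\C'\supseteq\C$.
\end{lm}

{\bf Proof.}
Let $\chi$ be the indicator of the spanning sets.

(a) Both $\chi$ and $|S|-\chi$ are increasing. Hence
\[ p(1-p)\phi'={\rm Cov}(|S|,\chi)\ge{\rm Var}(\chi)=\phi(1-\phi), \]
which is the assertion.

(b) Put $p=\frac{2y}{1+y}$. The law that defines $r_i(y)$ has density proportional to $2^{\dim\C_S-|S|}$ with respect to the $p$--random law. This density is decreasing, so $r_i(y)\le h_i(p)\le h_i(2y)$.

(c) The ratio $|\C'_S|/|\C_S|$ is increasing, because $\C'_S/\C_S$ embeds in $\C'_T/\C_T$ for $S\subseteq T$. Moreover, a set that is spanning for $\C$ is spanning for $\C'$. \qed

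\medskip
Put $y'=\frac{1-y}{1+y}$. The positive fixed point of this map is $y_*=\sqrt2-1$.

\begin{lm}\label{mono}
Let $\C$ be weakly self--dual.

{\rm(a)} On $(0,\frac12]$, the ratio $h_i(p)/p$ is nondecreasing and at most $1$.

{\rm(b)} On $[0,y_*]$, the ratio $W(y)/(1+y^2)^{n/2}$ is nonincreasing.

{\rm(c)} For $y_*\le y\le1$ we have $W(y)\le2^{-n/2}(1+y)^nW(y')$.
\end{lm}

{\bf Proof.}
There are no words of weight one, so every $v_i$ is nonzero.

(a) A set and its complement in $[n]\setminus\{i\}$ cannot both be spanning, since two codewords would then meet in $i$ alone. Thus $h_i(\frac12)\le\frac12$. Lemma \ref{fkg}(a) gives $h_i(p)\le p$ for $p\le\frac12$. Then $p(1-p)h_i'\ge h_i(1-h_i)$ gives $ph_i'\ge h_i$.

(b) Let $r_i^\perp$ and $W^\perp$ refer to $\C^\perp$. The MacWilliams identity, with a separate variable for the coordinate $i$, gives $r_i^\perp(y')=\frac{1-r_i(y)}{1+r_i(y)}$. By Lemma \ref{fkg}(c), $r_i(y_*)\le r_i^\perp(y_*)$, and so $r_i(y_*)\le y_*$. By Lemma \ref{fkg}(a), $r_i(y)\le y$ for $y\le y_*$. The right side of (\ref{logder}) is then at most $ny/(1+y^2)$.

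(c) By (\ref{logder}) and Lemma \ref{fkg}(c), the function $\rho=2^{-n/2}|\C|\,W^\perp/W$ is nondecreasing. The MacWilliams identity reads
\[ W(y)=2^{-n/2}(1+y)^n\,W(y')\,\rho(y') . \]
It shows that $\rho(y_*)=1$, and so $\rho(y')\le1$ for $y\ge y_*$. \qed

\section{Bounds for weights}

Let $\M$ be a {\em matching}, i.e., a set of disjoint pairs of coordinates. A pair in $\M$ is {\em full} in a word $c$ if $c$ equals 1 on both of its coordinates. The {\em residue} of $c$ is obtained by setting all full pairs to zero.

We first show that, for a suitable matching, the residues of a weakly self--dual code contribute little to $W(y)$. The pairs appear as words of weight two after a small set of coordinates is punctured. This step is similar in spirit to the pinning lemma of \cite{Mon}.

\begin{theo}\label{struct}
For every $\gamma>0$ there is $y_0>0$ with the following property. For every weakly self--dual code $\C$ of length $n$ and every $0<y\le y_0$, there is a matching such that the set $\mathcal R$ of residues of codewords satisfies
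\[ \sum_{x\in\mathcal R}y^{\wt x}\le e^{\gamma ny^2}. \]
\end{theo}

{\bf Proof.}
Let $L$ be a large integer and $y_0=L^{-4L}$. We prove the bound $\exp(O(ny^2/L))$. All implied constants in this proof are absolute.

{\em Step 1: choice of a scale.}
By Lemma \ref{mono}(a), $b(q)=\frac1{nq}\sum_ih_i(q)$ is nondecreasing on $(0,\frac12]$ with values in $[0,1]$. So it varies by at most $1/L$ on one of the intervals $[L^{2k}y,L^{2k+2}y]$, $0\le k<L$. Write this interval as $[p/L,Lp]$, and put $\beta=b(p)$. Then
\begin{equation}
 p\ge Ly,\qquad Lp\le L^{-2L},\qquad p^2\le y/L^2 .
\label{scale}
\end{equation}
Let $S\subseteq[n]$ be $p$--random, and let $U(S)$ be the union of the supports of the words of $\C_S$. By the definition of $h_i$ and by (\ref{area}),
\[ \Ex|U(S)|=\beta np^2,\qquad \Ex\dim\C_S\ge\tfrac12np^2\bigl(\beta-O(1/L)\bigr). \]
Divide $U(S)$ into {\em classes}, putting $i$ and $j$ together if $c_i=c_j$ for all $c\in\C_S$. Let $N_1$ and $N_2$ count the classes of size one and two. There are at least $\dim\C_S$ classes, so
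\[ \dim\C_S\le N_1+N_2+\tfrac13\bigl(|U(S)|-N_1-2N_2\bigr). \]
Taking expectations, we obtain
\begin{equation}
 \Ex(2N_1+N_2)\ge\tfrac12np^2\bigl(\beta-O(1/L)\bigr).
\label{classes}
\end{equation}

{\em Step 2: puncturing.}
Let $U\subseteq[n]$ be arbitrary. Deleting the coordinates in $U$ gives a code whose parity--check columns are the $v_i$, $i\notin U$, taken modulo $\spn U$. Let $h_i^U$ be its EXIT functions. Then $h_i^U\ge h_i$. Puncturing does not increase the dimension, so (\ref{area}), applied to both codes, gives
\begin{equation}
 \sum_{i\notin U}\int_0^1\bigl(h_i^U(q)-h_i(q)\bigr)\,dq\le|U| .
\label{budget}
\end{equation}
Define
\[ Z(U)=U\cup\{i\notin U:\ h_i^U(\tfrac14)>\tfrac38\}. \]
Each $i\in Z(U)\setminus U$ contributes at least $\int_{1/4}^{3/8}(\frac38-q)\,dq=\frac1{128}$ to (\ref{budget}). Hence $|Z(U)|\le129|U|$.

Let $i\notin Z(U)$. Then $v_i\notin\spn U$. There is at most one $j\ne i$ with $v_i+v_j\in\spn U$, since two of them would give $h_i^U(\frac14)\ge\frac7{16}$. Therefore
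\[ \M(U)=\bigl\{\{i,j\}:\ i\ne j,\ \ i,j\notin Z(U),\ \ v_i+v_j\in\spn U\bigr\} \]
is a matching. Also, Lemma \ref{fkg}(a) gives $h_i^U(q)\le3q$ for $q\le\frac14$. A second application of that lemma gives
\begin{equation}
 \frac{h_i^U(q)}q\le\frac{h_i^U(q_1)}{q_1(1-3q_1)},\qquad i\notin Z(U),\quad0<q\le q_1\le\tfrac14 .
\label{star}
\end{equation}

{\em Step 3: a large matching.}
If $i$ lies in the class $T$ of $S$, then $\C_{S\setminus\{i\}}$ is the hyperplane $c_i=0$ of $\C_S$. Hence
\[ U(S\setminus\{i\})=U(S\setminus T)=U(S)\setminus T . \]
A word of $\C_S$ with $c_i=1$ shows that $\sum_{j\in T}v_j\in\spn{U(S)\setminus T}$.

Call $i\in S$ {\em exceptional} if $i\in Z(U(S\setminus\{i\}))$. The expected number of exceptional elements is
\[ \frac p{1-p}\sum_i\Pr\bigl[i\notin S,\ i\in Z(U(S))\bigr]\le\frac{129p}{1-p}\,\Ex|U(S)|=O(np^3). \]
The element of a class of size one is exceptional. A class $T$ of size two with no exceptional element belongs to $\M(U(S\setminus T))$. By the same computation, the expected number of such classes is at most $\frac{p^2}{(1-p)^2}\Ex|\M(U(S))|$. So (\ref{classes}) gives
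\[ \Ex|\M(U(S))|\ge\tfrac n2\bigl(\beta-O(1/L)\bigr). \]
A matching has at most $n/2$ pairs, and $|U(S)|>Lnp^2$ has probability at most $1/L$. We can therefore fix a set $U$ such that, with $\M=\M(U)$ and $Z=Z(U)$,
\begin{equation}
 |U|\le Lnp^2,\qquad 2|\M|\ge n\bigl(\beta-O(1/L)\bigr),\qquad |Z|=O(ny/L).
\label{chosen}
\end{equation}
The last estimate follows from the first and (\ref{scale}).

{\em Step 4: removing the pairs.}
By (\ref{budget}), there is $q_1\in[Lp/2,Lp]$ with
\[ \sum_{i\notin U}\bigl(h_i^U(q_1)-h_i(q_1)\bigr)\le\frac{2|U|}{Lp}\le\frac{4nq_1}L . \]
We have $b(q_1)\le\beta+1/L$ and $q_1\ge4y$. So (\ref{star}) yields
\begin{equation}
 \sum_{i\notin Z}h_i^U(q)\le nq\bigl(\beta+O(1/L)\bigr),\qquad0<q\le4y .
\label{upper}
\end{equation}
Let $G$ be obtained from $[n]\setminus Z$ by removing one element of each pair of $\M$, and put
\[ \D=\Bigl\{\xi\in\{0,1\}^G:\ \sum_{i\in G}\xi_iv_i\in\spn U\Bigr\}. \]
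Let $g_i$, $i\in G$, be the EXIT functions of $\D$. If $i$ is unpaired, then $h_i^U\ge g_i$. If $\{i,j\}\in\M$ and $i\in G$, then
\[ h_j^U(q)\ge q,\qquad h_i^U(q)\ge q+(1-q)g_i(q). \]
Summing, and using (\ref{chosen}) and (\ref{upper}), we find
\[ (1-q)\sum_{i\in G}g_i(q)\le\sum_{i\notin Z}h_i^U(q)-2|\M|q\le O(nq/L),\qquad0<q\le4y . \]
By (\ref{logder}) and Lemma \ref{fkg}(b), the weight enumerator of $\D$ satisfies
\begin{equation}
 \ln W_\D(2y)\le\int_0^{2y}\sum_{i\in G}g_i(2q)\,dq=O(ny^2/L).
\label{wd}
\end{equation}

{\em Step 5: counting residues.}
Given $x\in\mathcal R$, define $\xi\in\{0,1\}^G$ by $\xi_i=x_i$ if $i$ is unpaired, and $\xi_i=x_i+x_j$ if $\{i,j\}\in\M$. The weight of $x$ outside $Z$ is $\wt\xi$. Given $\xi$, there are at most $2^{\wt\xi}$ choices for $x$ outside $Z$. Since $x$ is the residue of a codeword,
\[ \sum_{i\in G}\xi_iv_i\equiv\sum_{i\in Z}x_iv_i\pmod{\spn U}. \]
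So the restriction of $x$ to $Z$ determines the coset $\xi+\D$. By (\ref{coset}), (\ref{chosen}) and (\ref{wd}),
\[ \sum_{x\in\mathcal R}y^{\wt x}\le(1+y)^{|Z|}\,W_\D(2y)\le\exp\bigl(O(ny^2/L)\bigr).\ \qed \]

The distance now enters through a packing argument on the pairs. For the lightest words we use the theorem of Ray--Chaudhuri and Wilson \cite{RW}: if the intersections of distinct members of a family of $w$--subsets of $[n]$ have sizes in a given set of $s$ values, where $1\le s\le w$, then the family has at most $\binom ns$ members.

\begin{lm}\label{low}
For every $0<\varepsilon<1$ there is $\delta>0$ such that the following holds. Let $1\le t\le\delta n$ be an integer, let $\eta=(t/n)^{(1-\varepsilon)t}$, and let $\C$ be a weakly self--dual code of length $n$ with minimum distance greater than $4t$. Then
\[ W(y)\le1+\eta\,(1+y^2)^{n/2},\qquad0\le y\le y_* . \]
\end{lm}

{\bf Proof.}
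Put $\alpha=\varepsilon/3$, $\Lambda=e^{2/\alpha}$, $K=t\ln(n/t)$ and $y_1=\sqrt{2K/n}$. As $\delta\to0$, we have $y_1\to0$ and $K/t\to\infty$ uniformly. So we may assume that $y_1\le y_*$ and
\[ y_1^{2t}\le e^{-(1-\alpha)K},\qquad 4t\le\alpha K,\qquad (1+y_1^2)^{n/2}\ge e^{(1-2\alpha)K}. \]
For small $\delta$ we may also apply Theorem \ref{struct} at the point $\Lambda y_1$, with $\gamma=\alpha/(2\Lambda^2)$. This gives a matching for which
\begin{equation}
 \sum_{x\in\mathcal R}(\Lambda y_1)^{\wt x}\le e^{\alpha K}.
\label{res}
\end{equation}
Let $y\le y_1$. Every nonzero codeword is of at least one of three kinds, and we bound the contribution of each kind to $W(y)$.

{\em Words with at least $t$ full pairs.} Set $t$ of the full pairs of each such word to zero. Two words with the same result differ in at most $4t$ positions, so they are equal. The result is described by a residue and a set of full pairs. By (\ref{res}), the contribution is at most $y^{2t}e^{\alpha K}(1+y^2)^{n/2}$.

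{\em Words of weight greater than $\alpha K$ with fewer than $t$ full pairs.} For the same reason, such a word is determined by its residue. The residue has weight at least $\alpha K/2$. By (\ref{res}), the contribution is at most $\Lambda^{-\alpha K/2}e^{\alpha K}=e^{-(1-\alpha)K}$.

{\em Words of weight $w\le\alpha K$.} Two distinct words of weight $w$ meet in an even number of positions, smaller than $w-2t$. There are $\frac w2-t$ such numbers, so $A_w\le\binom n{w/2-t}$. The contribution is at most
\[ y^{2t}\sum_{s\le\alpha K/2}\binom nsy^{2s}\le y^{2t}\,3^{\alpha K/2}\Bigl(1+\frac{y^2}3\Bigr)^n\le y^{2t}e^{\alpha K}(1+y^2)^{n/2}. \]

Adding the three bounds, we get
\[ W(y)-1\le3e^{-(1-2\alpha)K}(1+y^2)^{n/2},\qquad0\le y\le y_1 . \]
In particular, $W(y)\le4e^{-(1-2\alpha)K}(1+y^2)^{n/2}$ at $y=y_1$. By Lemma \ref{mono}(b), this remains true on $[y_1,y_*]$. Finally, $4\le e^{\alpha K}$ and $\eta=e^{-(1-3\alpha)K}$. \qed

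\medskip
We note that the Ray--Chaudhuri--Wilson bound and Lemma \ref{mono}(b) alone give the inequality of Lemma \ref{low}, for all $n$ and $t\ge1$, with $2(1+\lambda)^{-n/2}$ in place of $\eta$, where $\lambda>0$ solves $\lambda^t(1+\lambda)^n=1$. For small $t/n$ this is about $(t/n)^{t/2}$. Theorem \ref{struct} is what gives the correct exponent.

\begin{theo}\label{weak}
Under the assumptions of Lemma {\rm\ref{low}}, inequality {\rm(\ref{main1})} holds. Moreover, for $0<w\le\frac n2$ and $u=\frac n2-w$,
\begin{align}
 A_w&\le2\cdot2^{(H_2(\frac wn)-\frac12)n}&&\text{if }\ u^2\le\tfrac12n\ln(1/\eta),\label{w1}\\
 A_w&\le2\eta\,2^{\frac12H_2(\frac wn)n}&&\text{if }\ u^2\ge2n\ln(1/\eta).\label{w2}
\end{align}
\end{theo}

{\bf Proof.}
For $y\le y_*$, (\ref{main1}) follows from Lemma \ref{low}. For $y\ge y_*$, apply that lemma at $y'$, and use Lemma \ref{mono}(c) and the identity $(1+y)^2(1+y'^2)=2(1+y^2)$. Hence
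\[ A_wy^w\le2^{-n/2}(1+y)^n+\eta(1+y^2)^{n/2}. \]
At $y=\frac w{n-w}$ we have $y'=2u/n$. The ratio of the second term to the first is then $\eta(1+y'^2)^{n/2}\le\eta e^{2u^2/n}$, which proves (\ref{w1}). At $y^2=\frac w{n-w}$, the ratio of the first term to the second is
\[ \eta^{-1}\Bigl(\frac{1+\sqrt{1-4u^2/n^2}}2\Bigr)^{n/2}\le\eta^{-1}e^{-u^2/(2n)}, \]
which proves (\ref{w2}). \qed

\begin{theo}\label{even}
For every $0<\varepsilon<1$ there is $\delta>0$ such that the following holds. Let $1\le t\le\delta n$ be an integer, and let $\C$ be a doubly--even self--dual code of length $n$ with minimum distance greater than $4t$. Then, for every $0<w<n$ divisible by $4$,
\[ \Bigl|A_w-2^{2-\frac n2}\binom nw\Bigr|\le2\Bigl(\frac tn\Bigr)^{(1-\varepsilon)t}\,2^{\frac12H_2(\frac wn)n}. \]
\end{theo}

{\bf Proof.}
Let $P(a,b)=\sum_wA_wa^{n-w}b^w$. Let $Q(a,b)$ be the sum of the $n$th powers of the six linear forms
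\[ a,\qquad b,\qquad\frac{a\pm b}{\sqrt2},\qquad\frac{a\pm ib}{\sqrt2}. \]
For $0<w<n$ divisible by 4, the coefficient of $a^{n-w}b^w$ in $Q$ is $B_w$. The polynomial $P$ is invariant under the unitary maps
\[ (a,b)\mapsto\tfrac1{\sqrt2}(a+b,a-b),\qquad(a,b)\mapsto(a,ib). \]
The group they generate permutes the six forms transitively, up to eighth roots of unity. Since $8\mid n$, the polynomial $Q$ is invariant too.

We claim that $|P-Q|\le2\eta$ whenever $|a|^2+|b|^2=1$. By invariance, we may assume that $a$ has the largest modulus among the six forms. Their squared moduli are $\frac12(1\pm x_k)$, $k=1,2,3$, where $x_1^2+x_2^2+x_3^2=1$ and $x_3=|a|^2-|b|^2$. So $x_3\ge1/\sqrt3$ and $|x_1|,|x_2|\le1/\sqrt2$. It follows that
\[ |Q-a^n|\le5\,(0.86)^{n/2},\qquad\frac{(|a|+|b|)^2}2=\frac{1+\sqrt{1-x_3^2}}2\le0.91 . \]
By (\ref{main1}) at $y=|b/a|$,
\[ |P-a^n|\le|a|^n\bigl(W(y)-1\bigr)\le(0.91)^{n/2}+\eta . \]
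For small $\delta$ we have $6\,(0.91)^{n/2}\le\eta$, and the claim follows.

Now take $a=\sqrt{1-w/n}$, and apply Cauchy's estimate to the coefficient of $b^w$ in $P-Q$ on the circle $|b|=\sqrt{w/n}$. \qed

\begin{cor}\label{range}
Fix $0<\varepsilon<1$, and let $d\to\infty$ with $d/n\to0$. Consider doubly--even self--dual codes of length $n$ and minimum distance at least $d$, and weights $0<w<n$ divisible by $4$. Uniformly over these,
\[ |A_w-B_w|\le\binom nw^{1/2}(d/n)^{(1/4-o(1))d}, \]
and
\[ A_w=(1+o(1))B_w\qquad\text{if}\qquad u\le\tfrac{1-\varepsilon}2\sqrt{nd\ln(n/d)} . \]
\end{cor}

{\bf Proof.}
Apply Theorem \ref{even} with $t=\lceil d/4\rceil-1$. We have $\binom nw\ge2^{nH_2(w/n)}/\sqrt{2n}$ and $\ln n=o(d\ln(n/d))$, which gives the first statement. For $u=o(n)$,
\[ \frac{\binom nw^{1/2}}{B_w}\le n^{1/4}\,2^{\frac12(1-H_2(\frac wn))n}=n^{1/4}e^{(1+o(1))u^2/n}, \]
and the second statement follows. \qed

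\medskip
Lemma \ref{low} also has a consequence for decoding. On a binary symmetric channel with crossover probability $p$, maximum likelihood decoding fails with probability at most $W(2\sqrt p)-1$, by the Bhattacharyya bound. So, as $d\to\infty$ and $d/n\to0$, the failure probability tends to zero for all weakly self--dual codes of distance at least $d$, provided that $pn\le(1-\varepsilon)\frac d8\ln(n/d)$.

\section{Codes close to the bounds}

Theorem \ref{struct} suggests doubling a good linear code. The next lemma completes such a code to a self--dual one. We write $d(\E)$ for the minimum distance of $\E$, and ${\bf1}$ for the all--one word.

\begin{lm}\label{double}
Let $4\mid m$, and let $\E$ be a linear code of length $m$ with ${\bf1}\in\E\cap\E^\perp$. Then some doubly--even self--dual code of length $2m$ contains all words $(e|e)$, $e\in\E$, and has minimum distance at least $\min\{2d(\E),d(\E^\perp)\}$.
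\end{lm}

{\bf Proof.}
Both $\E$ and $\E^\perp$ have only even weights. Take a basis $z_1={\bf1},z_2,\ldots,z_r$ of $\E^\perp$. For words $f_k$ to be chosen, put $x_k=(f_k|f_k+z_k)$. Modulo 2,
\begin{align*}
 x_k\cdot x_l&=z_k\cdot z_l+f_k\cdot z_l+f_l\cdot z_k,\\
 \tfrac12\wt{x_k}&=\tfrac12\wt{z_k}+f_k\cdot(z_1+z_k).
\end{align*}
The products $f_k\cdot z_l$ can be prescribed freely. Let $f_k\cdot z_l$ be $z_k\cdot z_l$ for $l<k$, and $0$ for $l>k$. For $k\ge2$, choose $f_k\cdot z_k$ so that $4\mid\wt{x_k}$; note that $\wt{x_1}=m$.

The $x_k$ and the words $(e|e)$ are then doubly even and mutually orthogonal. They span a code of dimension $m$. A word of this code is either some $(e|e)$ with $e\in\E$, or its two halves add up to a nonzero word of $\E^\perp$. \qed

\begin{theo}\label{examples}
{\rm(a)} Let $n$ be a sufficiently large power of two, and let $1\le t\le n^{1/3}$. There is a doubly--even self--dual code of length $n$ and minimum distance greater than $4t$ with
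\[ A_w\ge n^{-t-1}\,2^{\frac12H_2(\frac wn)n},\qquad\tfrac n4\le w\le\tfrac n2,\quad4\mid w . \]

{\rm(b)} Fix $0<\delta\le\frac1{20}$, and let $n\to\infty$ through multiples of $8$. There are doubly--even self--dual codes of length $n$ and minimum distance at least $\delta n$ with
\[ A_w\ge2^{\frac12(H_2(\frac wn)-H_2(\delta)-o(1))n},\qquad\tfrac n4\le w\le\tfrac n2,\quad4\mid w . \]
\end{theo}

{\bf Proof.}
Put $m=n/2$ and $j=w/2$, so that $j$ is even. In both parts we apply Lemma \ref{double} and use $A_w\ge A_j(\E)$.

(a) Let $\E$ be the extended primitive narrow--sense BCH code of length $m$ and designed distance $2t+2$. It contains $\bf1$, and $|\E^\perp|\le2m^t$. By the Carlitz--Uchiyama bound \cite[Ch.~9]{MS}, every word of $\E^\perp$ other than $0$ and $\bf1$ has a weight $k$ with $|k-\frac m2|\le t\sqrt m$. In particular, $d(\E^\perp)>4t$ and $\binom mk=2^{m-o(m)}$.

By orthogonality, the Krawtchouk polynomials satisfy $\binom mkK_j(k)^2\le2^m\binom mj$. So the MacWilliams identity gives
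\[ A_j(\E)\ge\frac2{|\E^\perp|}\binom mj-2^{o(m)}\binom mj^{1/2}\ge\frac1{2m^t}\binom mj\ge n^{-t-1}2^{mH_2(j/m)} . \]

(b) Let $\E^\perp$ be spanned by $\bf1$ and $r=\lceil mH_2(\delta)+\sqrt m\rceil$ independent random words of even weight. An even word other than $0$ and $\bf1$ lies in $\E$ with probability $2^{-r}$. Since $H_2(\delta)+H_2(2\delta)<1$, the union bound shows that $d(\E)\ge\delta m$ and $d(\E^\perp)\ge2\delta m$ with probability tending to one.

The events that two such words lie in $\E$ are independent, unless the words are equal or complementary. So the variance of $A_j(\E)$ is at most twice its mean $2^{-r}\binom mj$, which is exponentially large. By Chebyshev's inequality, $A_j(\E)\ge2^{-r-1}\binom mj$ for all our $j$, again with probability tending to one. \qed

\medskip
Let $t\to\infty$ with $t=n^{o(1)}$, and put $d=4t+4$. For the weights in (a), the codes constructed there satisfy
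\[ A_w/B_w\ge\tfrac14\,n^{-t-1}e^{u^2/n}. \]
This tends to infinity once $u\ge\frac{1+\varepsilon}2\sqrt{nd\ln(n/d)}$. So the range in Corollary \ref{range} is sharp, and $1-\varepsilon$ cannot be replaced by $1+\varepsilon$ in Theorems \ref{weak} and \ref{even}.

For $d=\delta n$ with $\delta$ small and fixed, part (b) shows that the exponent of $\eta$ could be enlarged by at most a factor $2+o(1)$, and the range by at most a factor $\sqrt2+o(1)$, as $\delta\to0$. We do not close this gap. Note that doubling any linear code of length $n/2$ and redundancy $r$ gives a weakly self--dual code with $W(y)\ge2^{-r}(1+y^2)^{n/2}$. A larger constant in the exponent of $\eta$ in Lemma \ref{low} would therefore improve the leading term of the Hamming bound for all binary linear codes of small relative distance.

\end{document}
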